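\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\itshape}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{algo}{Algorithm}
\newcommand{\ep}{\varepsilon}
\newcommand{\thh}{\widehat{\theta}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\N}{\mathrm{N}}

\title{\bf Robustness without Adaptation:\\ Exact Risks of Log-Adjusted Priors\\ with a Learned Global Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-1.5cm}
\begin{center}{\bf\large Abstract}\end{center}
The log-adjusted shrinkage priors of Hamura, Irie and Sugasawa protect large signals better than the horseshoe when the global scale is fixed. We ask what happens to this protection when the scale is learned from the data. For a class containing the log-adjusted, log-Cauchy and log-$t$ priors, we find the maximum risk over $s$-sparse normal means of length $n$, with its exact constant. Under marginal maximum likelihood, one log-term with parameter $\gamma$ multiplies the minimax risk by $1+1/\gamma$, two log-terms cost a power of $n/s$, and three erase an isolated signal of size $n^{1/2-o(1)}$. A half-Cauchy hyperprior limits the loss, and we find its exact risk too, but no fixed hyperprior removes it. Within the class, adaptation at the minimax rate holds if and only if the local scale has some finite logarithmic moment, and the minimax constant is attained if and only if it has all of them. This criterion yields a prior that is both tail-robust and sharply adaptive, at the cost of changing one step of the original Gibbs sampler.

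\section{Introduction}

A global-local shrinkage prior divides the work of sparse estimation between two components. Heavy-tailed local scales keep large signals from being shrunk, and a global scale, learned from the data, adjusts the shrinkage to the unknown number of signals \citep{CPS}. Several proposals strengthen the first component by making the tails heavier than those of any Student distribution. They include the log-$t$ prior \citep{SM}, the log-Cauchy prior \citep{WY} and the log-adjusted priors of \citet{HIS}, the last of which can be made heavier indefinitely.

Let $y_i\sim \N(\theta_i,1)$ independently for $i=1,\dots,n$, with $\theta_i\mid\tau,u_i\sim \N(0,\tau u_i)$ and independent $u_i\sim\pi$. Put $f_1(z)=1+\log z$ and $f_{k+1}=f_1\circ f_k$. The iteratively log-adjusted shrinkage (ILAS) prior of order $L\ge1$ is
\begin{equation}\label{ILAS}
\pi(u)=\frac1{C_\pi}\,\frac{u^{a-1}}{(1+u)^{a+b}}\Big\{\prod_{k=1}^{L-1}\frac1{f_k(1+u)}\Big\}\frac1{f_L(1+u)^{1+\gamma}},\qquad a,\gamma>0,\quad b\ge0 .
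\end{equation}
For $\tau=1$, \citet{HIS} show that the posterior mean squared error at a large observation is smallest when the tail index $b$ is zero, a value that the log-terms make available. Neither $\gamma$ nor $L$ affects the leading terms of this error. In applications, however, $\tau$ is estimated. Can the global scale still be learned when $b=0$, and do $\gamma$ and $L$ matter once it is?

The benchmark is the minimax risk $\{2+o(1)\}s\log(n/s)$ over vectors with at most $s$ nonzero entries \citep{DJHS}. The results that we know for global-local priors concern a positive tail index. \citet{GC} obtained the minimax constant at prescribed global scales, and \citet{Han} compares polynomial tails with logarithmic corrections at their oracle scales, where the logarithms have only a higher-order effect. For a learned scale, \citet{PSV} proved contraction of the horseshoe posterior at the squared rate $s\log n$. \citet{Wak} obtains the minimax constant for its posterior mean, under polynomial sparsity and a polynomial bound on the signals. \citet{Song} showed that, with a tailored hyperprior and a bound on the signals, the contraction constant of the whole posterior approaches the minimax constant as the tail index decreases to zero. All of this suggests that $b=0$ should be an excellent choice.

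We show that the log-adjusted priors in fact fail to adapt, and we compute by how much. Each of them is sharply minimax at a well-chosen $\tau$, but the likelihood does not select that value. If $a$ is fixed, $b=0$, and $\tau$ maximizes the marginal likelihood, the maximum risk is asymptotic to
\[
2\Big(1+\frac1\gamma\Big)s\log\frac ns,\qquad
2\Big(1+\frac1\gamma\Big)s\Big(\frac{n}{C_\pi s}\Big)^{1/(1+\gamma)},\qquad
\frac{2n}{\gamma C_\pi\log^{\gamma}(n/s)}
\]
for $L=1,2,3$, respectively. The loss comes from shrinking large signals to zero, which is what the log-terms were introduced to prevent. It is known that tails that are too light can spoil an empirical Bayes posterior \citep{CM}. Here the tails are too heavy, and even the posterior mean fails.

The three expressions are instances of a single formula, which has a counterpart for hyperpriors such as the half-Cauchy. The formula shows that the cost of adaptation is determined by the logarithmic moments of $u_i$. It also identifies priors with tail index zero that pay no cost. For these, the whole posterior attains the minimax constant adaptively, with a standard hyperprior and no bound on the signals.

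Section~\ref{sec:main} defines the class of priors and states the risk formulas and the moment criterion. Section~\ref{sec:ex} applies them to the ILAS priors, treats the choice $a=1/n$ recommended by \citet{HIS}, and constructs an adaptive alternative. Section~\ref{sec:disc} discusses the limit $L\to\infty$ and the cases left open. The proofs are collected in the Appendix.

\section{Risk with a Learned Global Scale}\label{sec:main}

\subsection{The class of priors and its properties}

As in \citet{SM}, we work on the logarithmic scale. Let $g(x)=e^x\pi(e^x)$ be the density of $\log u_i$, and write
\[
\ell=-\log g,\qquad h=\ell',\qquad \Gb(t)=\int_t^\infty g(x)\,dx,\qquad t=\log(1/\tau).
\]
The parameter $t$ ranges over $J=\mathbb R$ or over $J=[0,\infty)$, the latter meaning that $\tau\le1$. The value $t=\infty$ stands for $\tau=0$. The following conditions are assumed throughout this section.
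\begin{itemize}
\item[(C1)] $g$ is positive, continuously differentiable and does not depend on $n$, and $H=\sup|h|<\infty$.
\item[(C2)] As $x\to+\infty$, $h$ is eventually positive and regularly varying with a negative index, and $g/h$ is eventually strictly decreasing.
\item[(C3)] If $J=\mathbb R$, then $\limsup_{x\to-\infty}h(x)<0$.
\end{itemize}
The function $h$ is a local tail index, and (C2) makes it tend to zero. For the prior (\ref{ILAS}) with $b=0$, writing $f_k=f_k(1+e^x)$, we have
\begin{equation}\label{hILAS}
h(x)=-\frac{a}{1+e^x}+\frac{e^x}{1+e^x}\Big\{\sum_{k=1}^L\frac1{f_1\cdots f_k}+\frac{\gamma}{f_1\cdots f_L}\Big\}.
\end{equation}
Thus (C1)--(C3) hold for either choice of $J$. The monotonicity of $g/h$ is automatic, because it is a positive logarithmico-exponential function tending to zero \citep{Hardy}. With $J=[0,\infty)$, the conditions also hold for the log-Cauchy prior, the log-$t$ priors with fixed parameters, and the doubly log-adjusted priors in Section 4 of \citet{HIS}.

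Let $\Theta_s$ be the set of vectors in $\mathbb R^n$ with at most $s$ nonzero entries. For a posterior distribution with mean $\thh$, define
\[
R(s)=\sup_{\theta^0\in\Theta_s}E_{\theta^0}\|\thh-\theta^0\|^2,\qquad
R^+(s)=\sup_{\theta^0\in\Theta_s}E_{\theta^0}E\big[\|\theta-\theta^0\|^2\mid y\big].
\]
The second risk includes the posterior variance, so $R\le R^+$. Risk asymptotics are taken as $n\to\infty$ with $1\le s=o(n)$. We first record that every prior in the class behaves well at a prescribed scale.

\begin{prp}\label{prp:fixed}
The following statements hold.
\begin{itemize}
\item[1.] For $\tau=1$, as $|y_i|\to\infty$,
\[
E[(\theta_i-y_i)^2\mid y_i]=1+\frac2{y_i^2}\Big[1+\{3+o(1)\}\,h(\log y_i^2)\Big].
\]
\item[2.] If $t\to\infty$ is chosen so that $g(t)=s/\{n\log(n/s)\}$, then $R^+(s)\le\{2+o(1)\}s\log(n/s)$.
\end{itemize}
\end{prp}

\noindent
The first statement extends the expansion $1+2/y_i^2$ of \citet{HIS} to the class and identifies the next term. By this criterion, a smaller $h$ is better. The second statement shows that the losses found below are due entirely to the way $\tau$ is learned.

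\subsection{Marginal maximum likelihood}

For small $\omega>0$, let $t_\omega$ be the large solution of $g(t)/h(t)=\omega$, and put
\begin{equation}\label{lambda}
\lambda(\omega)=\ell(t_\omega)=\log\frac1\omega+\log\frac1{h(t_\omega)},\qquad
\Psi_A(s)=n\int_0^{s/n}\min\{\lambda(\omega),A\}\,d\omega .
\end{equation}
The function $\lambda$ is continuous and decreasing, and we allow $A=\infty$. Let $\hat t$ be any measurable maximizer of the marginal likelihood over $J\cup\{\infty\}$. The empirical Bayes posterior is the conditional posterior at $t=\hat t$.

\begin{thm}\label{thm:EB}
For the empirical Bayes posterior and every sequence $1\le s=o(n)$,
\[
R(s)\sim R^+(s)\sim2\Psi_\infty(s).
\]
Moreover, fix $0<\ep<1/4$, and let $\theta^0$ have $s$ entries equal to $\{2(1-3\ep)\Psi_\infty(s)/s\}^{1/2}$ and the others zero. Then $\thh_i\to0$ in probability at each nonzero entry.
\end{thm}

\noindent
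The term $\log(1/\omega)$ in (\ref{lambda}) produces the minimax risk, and the term $\log(1/h)$ is the cost of learning $\tau$. The same function $h$ therefore governs both criteria, in opposite directions. Reducing it gains a lower-order term in Proposition~\ref{prp:fixed} and can lose in the leading order in Theorem~\ref{thm:EB}.

The mechanism is visible in the equivalent expression
\begin{equation}\label{varinf}
\Psi_\infty(s)=\min_{t\ge t_0}\{n\Gb(t)+s\ell(t)\},
\end{equation}
where $t_0$ is a large constant. The prior puts mass $\Gb(t)$ on variances $\tau u_i>1$, so each noise observation costs about $\Gb(t)$ in log-likelihood. Only a mass of order $g(t)$ lies at any given moderate order of magnitude, so retaining a signal costs about $\ell(t)$. For polynomial tails, $g$ and $\Gb$ are comparable. For tail index zero, $\Gb$ is much larger, and the likelihood is charged for prior mass on enormous signals that never occur. This is a form of the paradox of \citet{Bartlett}, accumulated over $n$ coordinates. The reading of empirical Bayes as a penalty on model size goes back to \citet{GF}, and a related balance between signal and noise is used for the horseshoe by \citet{Wak}.

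The customary restriction $\tau\ge1/n$ does not help. By (\ref{dlower}) in the Appendix, it makes the risk at $\theta^0=0$ at least a multiple of $n\,g(\log n)^2$, which is $n^{1-o(1)}$.

\subsection{Hyperpriors on the global scale}

We now give $t$ a positive, continuously differentiable density $\varpi$ on $J$, possibly depending on $n$. We assume that, for positive constants $c_1,c_2,c_3$,
\begin{equation}\label{hyper}
|(\log\varpi)'(t)|\le c_1\ \text{ on }J,\qquad (\log\varpi)'(t)\le-c_2\ \text{ for }t\ge c_3\log n .
\end{equation}
This covers the uniform prior for $\tau$ on $(0,1)$ and the half-Cauchy priors for $\tau$ or $\sqrt\tau$ with scale $1$ or $1/n$. In particular, it covers the hyperprior in the simulations of \citet{HIS}.

\begin{thm}\label{thm:FB}
Under (\ref{hyper}), the fully Bayesian posterior satisfies
\[
R(s)\sim R^+(s)\sim2\Psi_{\log n}(s)
\]
for every sequence $s\to\infty$ with $s=o(n)$.
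\end{thm}

\noindent
The hyperprior replaces $\lambda$ by $\min(\lambda,\log n)$, whatever the constants in (\ref{hyper}). It thus caps the risk at the non-adaptive value $2s\log n$. For the horseshoe, the empirical and fully Bayesian procedures behave alike \citep{PSV}. In the present class their risks can differ by a factor of $n^{1-o(1)}$.

\subsection{Characterization by logarithmic moments}

Define the adaptation ratio of a procedure and the logarithmic moment index of its prior by
\[
\mathcal A=\sup_{(s_n)}\ \limsup_{n\to\infty}\frac{R(s_n)}{2s_n\log(n/s_n)},\qquad
\gamma_*=\sup\big\{p\ge0:E[\log^p(1+u_i)]<\infty\big\}.
\]
The first supremum is over sequences with $s_n\to\infty$ and $s_n=o(n)$. We read $1/0=\infty$ and $1/\infty=0$.

\begin{thm}\label{thm:moment}
The following statements hold.
\begin{itemize}
\item[1.] For the procedures of Theorems~\ref{thm:EB} and~\ref{thm:FB}, $\mathcal A=1+1/\gamma_*$. The same is true with $R^+$ in place of $R$.
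\item[2.] For every proper hyperprior on $J\cup\{\infty\}$ that does not depend on $n$, $\mathcal A\ge1+1/\gamma_*$.
\end{itemize}
\end{thm}

\noindent
The standard procedures therefore adapt at the minimax rate exactly when some logarithmic moment of positive order is finite, and with the minimax constant exactly when all are finite. No other fixed hyperprior, inverse-gamma or otherwise, does better. The ratio is $2$ for the log-Cauchy prior and $1+1/\nu$ for the log-$t$ prior with $\nu$ degrees of freedom.

\section{Examples}\label{sec:ex}

\subsection{Priors with iterated logarithms}

Write $\log_k$ for the $k$-fold iterate of the logarithm.

\begin{cor}\label{cor:ILAS}
For the prior (\ref{ILAS}) with $b=0$ and fixed $a$, $\gamma$ and $L$, both $R(s)$ and $R^+(s)$ are asymptotic to the entries of Table~\ref{tab}.
\end{cor}

\begin{table}[!htb]
\caption{Maximum risks under the ILAS prior. The last column assumes (\ref{hyper}) and $s\to\infty$, and for $L\ge2$ also $s=o(n/\log^{1+\gamma}n)$.\label{tab}}
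\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{ccc}
\hline
$L$ & Empirical Bayes & Fully Bayesian\\
\hline
$1$ & $2(1+1/\gamma)\,s\log(n/s)$ & $2s\min\{(1+1/\gamma)\log(n/s),\ \log n\}$\\
$2$ & $2(1+1/\gamma)\,s\,\{n/(C_\pi s)\}^{1/(1+\gamma)}$ & $2s\log n$\\
$\ge3$ & $2n\big/\big[\gamma C_\pi\{\log_{L-2}(n/s)\}^{\gamma}\big]$ & $2s\log n$\\
\hline
\end{tabular}
\end{center}
\end{table}

\noindent
With one log-term and the default $\gamma=1$, empirical Bayes has exactly twice the minimax risk. The fully Bayesian risk stays at the non-adaptive value until $s$ reaches $\sqrt n$. With three log-terms, a single signal is enough to make the empirical Bayes risk of order $n/\log^\gamma n$.

For a sense of scale, take $a=\gamma=1$, $s=1$ and $n=6033$, the size of the gene expression data in \citet{HIS}. The critical signal size $\{2\Psi_\infty(1)\}^{1/2}$ given by (\ref{varinf}) is about $6$, $18$ and $48$ for $L=1,2,3$, whereas $(2\log n)^{1/2}\approx4.2$. These are values of the asymptotic formula, not simulation results.

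The corollary keeps $a$ fixed, while \citet{HIS} recommend $a=1/n$. A vanishing $a$ prevents adaptation for a different reason.

\begin{prp}\label{prp:a}
Under (\ref{ILAS}) with $a<1/2$, we have $|\thh_i|\le2a|y_i|e^{y_i^2/2}$ however $(\tau,b,\gamma,L)$ are fixed, estimated or averaged. Consequently, if $a=a_n\to0$, then $R(s)\ge\{2-o(1)\}s\log(1/a_n)$ and $\mathcal A=\infty$.
\end{prp}

\noindent
For $a=1/n$, not even an oracle choice of the global scale brings the risk below $\{2-o(1)\}s\log n$.

\subsection{A robust prior that adapts}

Theorem~\ref{thm:moment} leaves room for priors with tail index zero and all logarithmic moments finite. A convenient one is
\begin{equation}\label{new}
\pi(u)\propto\frac{u^{a-1}}{(1+u)^a}\exp\big\{-\gamma\sqrt{1+\log(1+u)}\big\},\qquad a,\gamma>0\text{ fixed}.
\end{equation}
Here $h(x)\sim\gamma/(2\sqrt x)$ as $x\to\infty$ and $h(x)\to-a$ as $x\to-\infty$. Conditions (C1)--(C3) hold and $\gamma_*=\infty$, so the results of Section~\ref{sec:main} give the following.

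\begin{cor}\label{cor:new}
Under (\ref{new}), the posterior mean squared error at $\tau=1$ is $1+2/y_i^2+o(1/y_i^2)$. Moreover, $R(s)\sim R^+(s)\sim2s\log(n/s)$ in the settings of both Theorem~\ref{thm:EB} and Theorem~\ref{thm:FB}.
\end{cor}

\noindent
Computation is as simple as for $L=1$. The Laplace transform of the positive stable law of index $1/2$ gives
$e^{-\gamma\sqrt z}\propto\int_0^\infty r^{-3/2}\exp\{-\gamma^2/(4r)-zr\}\,dr$.
Taking $z=1+\log(1+u)$, we obtain
\[
\pi(u)\propto\int_0^\infty\!\!\int_0^\infty u^{a-1}\,r^{-3/2}e^{-\gamma^2/(4r)-r}\,\frac{w^{r+a-1}e^{-w(1+u)}}{\Gamma(r+a)}\,dw\,dr .
\]
This is the augmentation of \citet{HIS} with a different law for the latent shape $r$.

\begin{algo}[Gibbs sampler under the prior (\ref{new})]
Keep the updates of $\tau$, $\theta_i$ and $u_i$ used for the log-adjusted prior, and update the latent variables as follows.
\begin{itemize}
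\item Draw $r_i$ from the inverse Gaussian law with mean $\gamma/\{2\sqrt{1+\log(1+u_i)}\}$ and shape $\gamma^2/2$.
\item Draw $w_i$ from the gamma law with shape $r_i+a$ and rate $1+u_i$.
\end{itemize}
\end{algo}

\section{Discussion}\label{sec:disc}

Prior mass at extremely large scales does nothing for signals of realistic size, yet it affects the likelihood of every shared parameter. A similar effect appears without any learning when the number of log-terms grows. Theorem 3 of \citet{HIS} shows that, for $b=0$, the prior of the shrinkage factor $1/(1+u_i)$ concentrates at zero as $L\to\infty$, which suggests that shrinkage disappears. The posterior moves in the opposite direction. For fixed $\tau=1$, $\gamma>0$ and $0<a<2$, we show in Appendix~\ref{app:L} that $E[\theta_i\mid y_i]\to0$ for every $y_i$.

Our exact formulas treat the global scale as the only learned parameter. They do not cover learning $a$, learning $\gamma$ at a fixed $a$, or learning the scale of $\log u_i$ as \citet{SM} do. They also leave open hyperpriors that depend on $n$ and violate (\ref{hyper}), and the fully Bayesian constant for bounded $s$. Expression (\ref{varinf}) suggests what a successful alternative must achieve: the tail mass $\Gb$ has to be made small without making the density $g$ polynomially smaller.

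\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\thelem}{A\arabic{lem}}

\begin{center}{\bf\Large Appendix}\end{center}

\section{Bounds for a single observation}

Write $v=\tau u=e^x$ and $\kappa=1/(1+v)$. Given $t$, the variable $x$ has density $g(t+x)$, and $E_t$ denotes expectation under this prior. Given $(y,v)$, we have $\theta\sim\N((1-\kappa)y,1-\kappa)$. Let $\phi$ be the standard normal density, $G=1-\Gb$, and
\[
k_y(x)=\N(y\mid0,1+e^x),\qquad m_t(y)=\int k_y(x)g(t+x)\,dx,\qquad m_\infty=\phi,
\]
\[
\psi_t(y)=\partial_t\log m_t(y)=-E_t[h(t+x)\mid y],\qquad \delta_t(y)=E_t[\theta\mid y].
\]
Differentiation under the integral is justified by (C1), and $|\psi_t|\le H$. The positive constants $c$ and $C$ depend only on the prior and on the constants in (\ref{hyper}). Further dependence is shown by a subscript.

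We begin with some consequences of (C2). Since $g$ is integrable and eventually decreasing, $\ell(t)\to\infty$. Regular variation with a negative index gives
\[
\ell(t)=o(t),\qquad \log\{1/h(t)\}=O(\log t),\qquad h(t)\log^2\ell(t)\to0,
\]
and $\sup_{x\ge t/2}h(x)=O(h(t))$ \citep[Theorem 1.5.2]{BGT}. The decreasing function $g/h$ tends to zero, because $\int^\infty g<\infty=\int^\infty h$. Hence there is a constant $t_0>0$, which we enlarge when necessary, such that $g/h$ is decreasing on $[t_0,\infty)$ and, for $t\ge t_0$,
\begin{equation}\label{g1}
e^{-t/4}\le g(t)h(t),\qquad g(t)\le h(t)\le1,\qquad 0<h(t+x)\le Ch(t)\le\tfrac12\quad(x\ge-t/2).
\end{equation}
It follows that
\begin{equation}\label{g2}
g(t+x)\le Cg(t)\max(1,e^{-x/2})\qquad(t\ge t_0,\ x\in\mathbb R).
\end{equation}
For $x\ge-t/2$, integrate the last bound in (\ref{g1}). For $x<-t/2$, use the first bound together with $\sup g\le e^H$. Finally, (C1) and (C3) imply
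\begin{equation}\label{g3}
\sup_{t\in J,\ t\le T}G(t)/g(t)<\infty\qquad\text{for every finite }T.
\end{equation}

When $|y|\le1$, the unnormalized posterior mass of $\{0\le x\le1\}$ is at least $cg(t)$, and that of $\{x<0\}$ is at most $G(t)$. Since $1-\kappa\ge1/2$ for $x\ge0$, every finite $t$ satisfies
\begin{equation}\label{dlower}
\delta_t(y)/y=E_t[1-\kappa\mid y]\ge c\min\{1,g(t)/G(t)\}\qquad(0<|y|\le1).
\end{equation}

Put $q(y)=1/(1+|y|)$ and $\rho_w(y)=\min\{1,wq(y)/\phi(y)\}$. Because $q\ge\phi$, we have $\rho_w\ge w$ for $w\le1$.

\begin{lem}\label{lem:score}
For $t\ge t_0$ and all $y$, with $g=g(t)$ and $h=h(t)$,
\begin{gather}
\phi(y)/2\le m_t(y)\le\phi(y)+Cgq(y),\qquad E_t[1-\kappa\mid y]\le C\rho_g(y),\label{marg}\\
g-Ch\rho_g(y)\le\psi_t(y)\le\{1+o(1)\}g,\label{score}
\end{gather}
where $o(1)\to0$ as $t\to\infty$, uniformly in $y$.
\end{lem}

\begin{proof}
The inequality $k_y(x)\ge\phi(y)(1+e^x)^{-1/2}$ gives $m_t\ge\{1-o(1)\}\phi$. Set $\bar k_y(x)=k_y(x)-\phi(y)1\{x<0\}$, so that
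\begin{equation}\label{decomp}
m_t(y)=G(t)\phi(y)+\int\bar k_y(x)g(t+x)\,dx .
\end{equation}
We have
\[
\int_0^\infty k_y(x)\,dx\le\int_1^\infty v^{-3/2}e^{-y^2/(4v)}dv\le Cq(y).
\]
Also $|\partial_v\N(y\mid0,1+v)|\le(1+y^2)e^{-y^2/\{2(1+v)\}}$, and hence
\begin{equation}\label{kbar}
-\tfrac12e^x\phi(y)\le\bar k_y(x)\le Ce^xq(y)\qquad(x<0).
\end{equation}
By (\ref{g2}), both $\int|\bar k_y(x)|g(t+x)\,dx$ and $\int\min(1,e^x)k_y(x)g(t+x)\,dx$ are at most $Cgq(y)$. This proves (\ref{marg}).

Differentiating (\ref{decomp}) gives $\partial_tm_t=g\phi-I_1-I_2$, where $I_1$ and $I_2$ are the integrals of $\bar k_y(x)h(t+x)g(t+x)$ over $x\ge-t/2$ and $x<-t/2$. On the second range, $v\le1/2$ and the derivative bound gives $|\bar k_y(x)|\le Ce^{-t/2}e^{-y^2/4}$. Integration over $0\le x\le1$ gives $m_t(y)\ge cge^{-y^2/4}$. Therefore $|I_2|/m_t\le Ce^{-t/2}/g\le Cgh$.

By (\ref{kbar}), $|\bar k_y|\le k_y$. Thus (\ref{g1}) yields $|I_1|\le Ch\min(gq,m_t)$, so $|I_1|/m_t\le Ch\rho_g$. The lower bound in (\ref{kbar}) and (\ref{g2}) also yield $-I_1\le Chg\phi$. The first part of the proof shows that $1-C\rho_g\le\phi/m_t\le1+o(1)$. Combining these bounds with $g\le h$ and $g\le\rho_g$ proves (\ref{score}).
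\end{proof}

The next inequality bounds the posterior mean squared error by a likelihood ratio. It is the reason that no bound on the signals is needed.

\begin{lem}\label{lem:mse}
For $0<\eta<1/2$, $t^*\ge t_0$, $t\in J\cup\{\infty\}$ and all $y$,
\[
\frac{1-\eta}2E_t[(\theta-y)^2\mid y]\le\ell(t^*)+C_\eta+1\{t>t^*\}\log\frac{m_{t^*}(y)}{m_t(y)} .
\]
\end{lem}

\begin{proof}
By Jensen's inequality, the left side is at most
\[
\log E_t\big[e^{(1-\eta)(\theta-y)^2/2}\mid y\big]=\log\frac{\eta^{-1/2}\,\widetilde m_t(y)}{m_t(y)},\qquad \widetilde m_t(y)=E_t\,\N(y\mid0,\eta^{-1}+v).
\]
Put $t'=\min(t,t^*)$ and $d=\log(2/\eta)$. We use the bound $\N(y\mid0,v_1)\le(v_2/v_1)^{1/2}\N(y\mid0,v_2)$ for $v_1\le v_2$.

For $x\ge0$, it gives $\N(y\mid0,\eta^{-1}+e^x)\le C_\eta k_y(x+d)$. In addition, $g(t+x)\le g(t'+x)\le e^{Hd}g(t'+x+d)$. So the part of $\widetilde m_t$ from $v\ge1$ is at most $C_\eta m_{t'}(y)$. For $v<1$, it gives
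\[
\N(y\mid0,\eta^{-1}+v)\le C_\eta\min_{d\le x\le d+1}k_y(x)\le C_\eta m_{t'}(y)/g(t').
\]
Hence $\widetilde m_t\le C_\eta\{1+G(t)/g(t')\}m_{t'}$. The factor in braces is at most $2/g(t^*)$ if $t\ge t_0$, and is bounded by (\ref{g3}) otherwise.
\end{proof}

\section{The marginal likelihood at the noise coordinates}

As in \citet{JS} and \citet{PSV}, we locate the learned parameter through the score. Let $S$ be a set of exactly $s$ indices containing the support of $\theta^0$. Define
\[
\Lambda(t)=\sum_{i=1}^n\log m_t(y_i),\qquad\Lambda_0(t)=\sum_{i\notin S}\log m_t(y_i),
\]
\[
U(w)=\sum_{i\notin S}\rho_w(y_i),\qquad V(w)=\sum_{i\notin S}(1+y_i^2)\rho_w(y_i).
\]
The function $\Lambda$ is continuous on $J\cup\{\infty\}$ and tends to $-\infty$ as $t\to-\infty$, so $\hat t$ exists. Splitting the normal integrals at $|y|=\{2\log(1/w)\}^{1/2}$ shows that, for $w\le e^{-3}$,
\begin{equation}\label{UV}
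E\,U(w)\le Cnw\log\log(1/w),\qquad E\,V(w)\le Cnw\log(1/w).
\end{equation}

Call an integer $j\ge\lfloor\ell(t_0)\rfloor$ \emph{exceptional} if $U(e^{-j})>ne^{-j}\log^2j$, and call $t\ge t_0$ exceptional if $\lfloor\ell(t)\rfloor$ is. Let $B$ be the sum of $V(e^{-j})$ over the exceptional $j$. Since $\ell'=h$,
\begin{equation}\label{exc}
V(g(t))\le B\ \text{ for exceptional }t,\qquad\int_{\text{exceptional }t}h(t)U(g(t))\,dt\le B .
\end{equation}

\begin{lem}\label{lem:B}
If $t_0$ is large enough, then $E\,B=o(\log n)$.
\end{lem}

\begin{proof}
Put $x_j=ne^{-j}$ and fix $i\notin S$. If $j$ is exceptional, the sum $U(e^{-j})$ without its $i$th term exceeds $x_j\log^2j-1$. This event is independent of $y_i$. The summands lie in $[0,1]$, so $Ee^{U}\le e^{(e-1)EU}$. By (\ref{UV}) and Markov's inequality, the event has probability at most $\exp(1-\frac12x_j\log^2j)$ when $t_0$ is large. Summing over $i$ and $j$ gives
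\[
E\,B\le C\sum_jjx_j\exp(-\tfrac12x_j\log^2j).
\]
The terms with $j\le\frac12\log n$ have $x_j\ge\sqrt n$ and contribute $o(1)$. For the others, put $M=\frac12\log^2(\frac12\log n)$ and $z_j=Mx_j$, so that $j=\log(Mn)-\log z_j$. As $(z_j)$ is geometric with ratio $1/e$, their sum is at most
\[
M^{-1}\sum_j\{\log(Mn)+|\log z_j|\}z_je^{-z_j}\le CM^{-1}\log(Mn)=o(\log n).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:lik}
For $0<\eta<1/4$ there is a constant $t_1\ge t_0$ such that the following statements hold for all large $n$, uniformly in $\theta^0\in\Theta_s$.
\begin{itemize}
\item[1.] For $t_1\le t\le t'\le\infty$,
\[
(1-\eta)n\int_t^{t'}g-CB\le\Lambda_0(t')-\Lambda_0(t)\le(1+\eta)n\int_t^{t'}g .
\]
\item[2.] If $t\ge t_1$ is not exceptional and $g(t)\ge\eta s/n$, then $\Lambda'(t)\ge\eta s/2$.
\item[3.] On an event $\mathcal E$ of probability at least $1-2e^{-c_\eta n}$, we have $\Lambda'(t)\ge c_\eta n$ for all $t\in J$ with $t\le t_1$.
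\end{itemize}
\end{lem}

\begin{proof}
For large $t_1$ and $t\ge t_1$, (\ref{score}) gives $\psi_t\ge-\eta^2$ and
\[
(n-s)g(t)-Ch(t)U(g(t))\le\Lambda_0'(t)\le(1+\eta)ng(t).
\]
If $t$ is not exceptional, then $U(g(t))\le e\,ng(t)\log^2\ell(t)$. Since $h\log^2\ell\to0$, we get $\Lambda_0'(t)\ge(1-\eta)ng(t)$ at such $t$. Integration and (\ref{exc}) prove the first statement. The second follows from $\Lambda'(t)\ge(1-\eta)ng(t)-\eta^2s$.

For the third, note that under $E_t$ the parameter $\theta$ is $e^{-t/2}$ times a variable whose law is free of $t$. Differentiating $m_t(y)=E_t\phi(y-\theta)$ in this form gives
\[
2\psi_t(y)=E_t[\theta(\theta-y)\mid y]=\delta_t'(y)+\delta_t(y)^2-y\delta_t(y).
\]
For $Z\sim\N(0,1)$, Stein's identity yields $E\psi_t(Z)=\frac12E\delta_t(Z)^2$. By (\ref{g3}) and (\ref{dlower}), this is bounded away from zero on $J\cap(-\infty,t_1]$.

Next, $\partial_y\psi_t(y)=y\operatorname{Cov}_t(h(t+x),\kappa\mid y)$, so $|\partial_y\psi_t(y)|\le H|y|$. Let $F$ be the empirical distribution function of $(y_i)_{i\notin S}$ and $\Phi$ the standard normal one. Integration by parts on $[-K,K]$ gives
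\[
\sup_t\Big|\int\psi_t\,d(F-\Phi)\Big|\le2HP(|Z|>K)+H(K^2+4)\|F-\Phi\|_\infty .
\]
Choose $K$ large and apply $P(\|F-\Phi\|_\infty>z)\le2e^{-2(n-s)z^2}$ \citep{Massart}. This bounds $\Lambda_0'$ below by a positive multiple of $n$, with the stated probability. Finally, $|\Lambda'-\Lambda_0'|\le Hs=o(n)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:EB} and \ref{thm:FB}}\label{app:main}

For $\log(n/s)\le A\le\infty$, let $T_A\ge t_0$ solve $\ell(T_A)=A$, with $T_\infty=\infty$. Abbreviate $\Psi_A=\Psi_A(s)$. Then
\begin{equation}\label{var}
\Psi_A=\min_{t_0\le t\le T_A}\{s\ell(t)+I_A(t)\},\qquad I_A(t)=n\int_t^{T_A}g .
\end{equation}
Indeed, the expression in braces has derivative $h(s-ng/h)$, so its minimizer is $t^*=\min(t_{s/n},T_A)$. Integrating (\ref{lambda}) by level sets gives $\Psi_A=s\ell(t^*)+n\int_{t^*}^{T_A}(g/h)\,d\ell$, which is the minimum value. This also proves (\ref{varinf}). We have $t^*\to\infty$ and, for large $n$,
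\begin{equation}\label{size}
\Psi_A\ge s\log(n/s)\ge\log n,\qquad|\Psi_A-\Psi_{A'}|\le s|A-A'| .
\end{equation}
In particular, $\Psi_A\sim\Psi_{\log n}$ when $A=\log n+O(1)$, and $\log n=o(\Psi_A)$ when $s\to\infty$.

Let $\Pi(dt\mid y)$ be the point mass at $\hat t$ in Theorem~\ref{thm:EB}. In Theorem~\ref{thm:FB}, let it be the posterior of $t$, with density $p(t)\propto e^{\Lambda(t)}\varpi(t)$. We bound $R^+$ above and $R$ below.

\subsection*{Upper bound at the signal coordinates}

Fix $0<\eta<1/4$. Take $A=\infty$ for Theorem~\ref{thm:EB} and $A=\log(4n/c_2)$ for Theorem~\ref{thm:FB}. Put
\[
D(t)=1\{t>t^*\}\sum_{i\in S}\log\frac{m_{t^*}(y_i)}{m_t(y_i)} .
\]
By Lemma~\ref{lem:lik}(1), for $t>t^*$,
\begin{equation}\label{D}
D(t)\le\Lambda(t^*)-\Lambda(t)+(1+\eta)n\int_{t^*}^tg .
\end{equation}
In the empirical Bayes case, $\Lambda(\hat t)\ge\Lambda(t^*)$ gives $D(\hat t)\le(1+\eta)I_A(t^*)$.

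In the fully Bayesian case we use three facts. First, $(1+\eta)ng\le c_2/2$ on $[T_A,\infty)$. Second, (\ref{hyper}) gives $\varpi(t)/\varpi(t^*)\le n^Ce^{-c_2(t-t^*)}$ for $t>t^*$. Third, $p(t^*)\le nH+c_1$, because $p$ is a density and $|(\log p)'|\le nH+c_1$. Hence (\ref{D}) implies
\[
\int_{t^*}^\infty e^{D(t)}p(t)\,dt\le p(t^*)\int_{t^*}^\infty\exp\Big\{(1+\eta)n\int_{t^*}^tg\Big\}\frac{\varpi(t)}{\varpi(t^*)}\,dt\le n^Ce^{(1+\eta)I_A(t^*)} .
\]
The range $t\le t^*$ adds at most one to $\int e^Dp$. By Jensen's inequality, $\int D\,d\Pi(\cdot\mid y)\le(1+\eta)I_A(t^*)+O(\log n)$.

Now sum Lemma~\ref{lem:mse} over $S$ and integrate against $\Pi(dt\mid y)$. In both cases, uniformly over all data,
\[
E\big[\|\theta_S-y_S\|^2\mid y\big]\le\Big\{2\,\frac{1+\eta}{1-\eta}+o(1)\Big\}\Psi_A .
\]
Since $E_{\theta^0}\|y_S-\theta^0_S\|^2=s=o(\Psi_A)$, Minkowski's inequality gives the same bound for the contribution of $S$ to $R^+(s)$.

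\subsection*{Upper bound at the noise coordinates}

Let $\tilde t$ be the smallest $t\ge t_1$ that is exceptional or satisfies $g(t)\le\eta s/n$. By (\ref{exc}),
\[
V(g(\tilde t))\le V(\eta s/n)+B .
\]
On $\mathcal E$, Lemma~\ref{lem:lik} gives $\Lambda'(t)\ge\min(c_\eta n,\eta s/2)$ for every $t<\tilde t$. Hence $\hat t\ge\tilde t$. In the fully Bayesian case, $s\to\infty$ gives $(\log p)'\ge H+1$ on $t<\tilde t$ for large $n$. Conditionally on $t<\tilde t$, the distance $\tilde t-t$ is then stochastically smaller than an exponential variable with rate $H+1$. In both cases,
\[
\int e^{H(\tilde t-t)_+}\,\Pi(dt\mid y)\le H+1\qquad\text{on }\mathcal E .
\]
By (\ref{marg}) for $t\ge t_0$, and by $\rho_{g(t_0)}\ge g(t_0)$ for $t<t_0$,
\[
E_t[1-\kappa\mid y_i]\le C\rho_{g(\max(t,t_0))}(y_i)\le Ce^{H(\tilde t-t)_+}\rho_{g(\tilde t)}(y_i).
\]
Since $E_t[\theta_i^2\mid y_i]\le(1+y_i^2)E_t[1-\kappa\mid y_i]$, the sum $\sum_{i\notin S}E[\theta_i^2\mid y]$ is at most $CV(g(\tilde t))$ on $\mathcal E$. It is always at most $\sum_{i\notin S}(1+y_i^2)$, so the complement of $\mathcal E$ contributes $o(1)$ to its expectation, by the Cauchy--Schwarz inequality. From (\ref{UV}), Lemma~\ref{lem:B} and (\ref{size}), the noise coordinates contribute at most
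\[
C\eta s\log\{n/(\eta s)\}+o(\log n)\le\{C\eta+o(1)\}\Psi_A ,
\]
where $C$ does not depend on $\eta$. Letting $\eta\to0$ proves $R^+(s)\le\{2+o(1)\}\Psi_A$ in both theorems.

\subsection*{Lower bound}

Let $A\in[\log(n/s),\infty]$ be any sequence, fix $0<\ep<1/4$, and apply Lemma~\ref{lem:lik} with $\eta=\ep/2$. Put $\bar\lambda=\Psi_A/s$, so that $\bar\lambda\to\infty$ and $\bar\lambda\le A$. Define $\mu>0$ and $t^\circ\in(t_1,T_A)$ by
\[
\mu^2=2(1-3\ep)\bar\lambda,\qquad\ell(t^\circ)=(1-2\ep)\bar\lambda .
\]
Let $\theta^0_i=\mu$ on $S$ and $\theta^0_i=0$ elsewhere. Consider $t\in[t_1,t^\circ]$ and $t'\in[T_A,\infty]$. By (\ref{var}),
\begin{equation}\label{Ibig}
I_A(t)\ge s\{\bar\lambda-\ell(t)\}\ge2\ep\Psi_A .
\end{equation}
For $i\in S$, (\ref{marg}) gives
\[
\log\frac{m_t(y_i)}{m_{t'}(y_i)}\le C+\{y_i^2/2-\ell(t)\}_+\le C+(1-2\ep)\{\bar\lambda-\ell(t)\}+|y_i^2-\mu^2| .
\]
Summing over $S$ and using Lemma~\ref{lem:lik}(1), we obtain
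\[
\Lambda(t)-\Lambda(t')\le-\tfrac32\ep I_A(t)+CB+Cs+\sum_{i\in S}|y_i^2-\mu^2| .
\]
The last three terms do not depend on $(t,t')$, and their expectation is $o(\log n)+O(s\mu)=o(\Psi_A)$. Use (\ref{Ibig}) to absorb them, and Lemma~\ref{lem:lik}(3) to handle $t<t_1$. With probability tending to one, simultaneously for all $t\in J$ with $t\le t^\circ$ and all $t'\in[T_A,\infty]$,
\begin{equation}\label{gap}
\Lambda(t)-\Lambda(t')\le-\ep I_A(\max(t,t_1))-c_\eta n(t_1-t)_+\le-2\ep^2\Psi_A .
\end{equation}

It is now enough to prove that
\begin{equation}\label{goal}
\mu\,\Pi(t\le t^\circ\mid y)\to0\quad\text{in probability}.
\end{equation}
Indeed, for $i\in S$ we have $y_i/\mu\to1$ in probability, and (\ref{marg}) gives
\[
|\thh_i|\le|y_i|\big[\Pi(t\le t^\circ\mid y)+C\exp\{y_i^2/2-(1-2\ep)\bar\lambda\}\big].
\]
Under (\ref{goal}) this tends to zero in probability, uniformly in the choice of $i\in S$. Hence
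\begin{equation}\label{low}
R(s)\ge\{1-o(1)\}s\mu^2=\{2(1-3\ep)-o(1)\}\Psi_A .
\end{equation}

For Theorem~\ref{thm:EB}, take $A=\infty$. Then (\ref{gap}) forces $\hat t>t^\circ$, which gives (\ref{goal}).

For Theorem~\ref{thm:FB}, take $A=\log(n/K)$ with $K=2(c_1+1)/\ep$, which is allowed because $s\to\infty$. Then $I_A(t)\ge K(T_A-t)$ on $[t_1,T_A]$. By (\ref{Ibig}), the middle expression in (\ref{gap}) is at most $-\ep^2\Psi_A-(c_1+1)(T_A-t)$ for large $n$. Choose $t'\in[T_A,T_A+1]$ with $p(t')\le1$. From (\ref{hyper}),
\[
p(t)\le\exp\{c_1-\ep^2\Psi_A-(T_A-t)\}\qquad(t\le t^\circ).
\]
Thus $\Pi(t\le t^\circ\mid y)\le e^{c_1-\ep^2\Psi_A}$, and (\ref{goal}) follows because $\mu^2\le2\Psi_A$. Letting $\ep\to0$ in (\ref{low}) and using (\ref{size}) completes both proofs.\qed

\section{Proof of Theorem \ref{thm:moment}}

We first show that
\begin{equation}\label{limsup}
\limsup_{\omega\to0}\frac{\lambda(\omega)}{\log(1/\omega)}=1+\frac1{\gamma_*}.
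\end{equation}
If $\int^\infty x^pg(x)\,dx<\infty$, then $t^{p+1}g(t)\to0$, because $g$ is eventually decreasing. Conversely, the integral is finite if $\liminf\ell(t)/\log t>p+1$. Hence $\liminf\ell(t)/\log t=1+\gamma_*$.

Let $-\beta$ be the index of $h$, so that $\log\{1/h(t)\}\sim\beta\log t$. We have $\beta\le1$ because $\ell\to\infty$. If $\beta<1$, then $\ell(t)/\log t\to\infty$. In either case, $\limsup\log\{1/h(t)\}/\ell(t)=1/(1+\gamma_*)$. Now (\ref{limsup}) follows from the identity
\[
\frac{\log(1/\omega)}{\lambda(\omega)}=1-\frac{\log\{1/h(t_\omega)\}}{\ell(t_\omega)} .
\]

When $\gamma_*>0$, integrating (\ref{limsup}) gives
\[
\Psi_{\log n}(s)\le\Psi_\infty(s)\le\{1+1/\gamma_*+o(1)\}s\log(n/s)
\]
for every $1\le s=o(n)$. This is the upper bound in the first statement.

For the lower bounds, let $A=A_n\to\infty$ with $A\le\frac12\log n$. Take $\omega_m\to0$ attaining (\ref{limsup}), and put $s=\lceil n\omega_{m(n)}\rceil$. Since $\lambda$ is continuous, we can let $m(n)\to\infty$ so slowly that
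\[
\log(n/s)\le\lambda(s/n)\le A,\qquad\frac{\lambda(s/n)}{\log(n/s)}\to1+\frac1{\gamma_*}.
\]
Then $s\ge\sqrt n$ and $\Psi_\infty\ge\Psi_{\log n}\ge\Psi_A\ge s\lambda(s/n)$. This completes the first statement.

Now let $\Pi$ be a fixed hyperprior for $t$. If $\Pi(t\le T)=1$ for some finite $T$, then (\ref{g3}) and (\ref{dlower}) show that the risk at $\theta^0=0$ is at least a multiple of $n$, so $\mathcal A=\infty$. Otherwise, let $A$ increase so slowly that $\Pi(t\ge T_A)\ge1/n$ for large $n$, and choose $s$ as above. On the event (\ref{gap}), whose proof did not involve the hyperprior,
\[
\Pi(t\le t^\circ\mid y)\le ne^{-2\ep^2\Psi_A}.
\]
As $\Psi_A\ge\sqrt n$, this gives (\ref{goal}). Then (\ref{low}) proves the second statement.\qed

\section{Proof of Proposition \ref{prp:fixed}}

Let $\tau=1$, $\xi=\kappa y^2$ and $X=\log y^2$. Then
\[
y^2\{E[(\theta-y)^2\mid y]-1\}=E[\xi^2-\xi\mid y],
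\]
and the likelihood is proportional to $\xi^{1/2}e^{-\xi/2}$. The range $\xi>|y|$ contributes $O(e^{-|y|/4})$ to both the numerator and the denominator of this expectation. By (\ref{g1}), this is $o(g(X)h(X))$.

On $\xi\le|y|$, we have $\log v=X-\log\xi+\log(1-\xi/y^2)$. The prior density of $\xi$ there is therefore $\xi^{-1}g(X-\log\xi)\{1+O(1/|y|)\}$, and $1/|y|=o(h(X))$. By regular variation,
\[
\frac1{h(X)}\Big\{\frac{g(X-\log\xi)}{g(X)}-1\Big\}\to\log\xi .
\]
By (\ref{g1}) and (\ref{g2}), the left side is bounded in absolute value by $C|\log\xi|\max(1,\sqrt\xi)$ on $\xi\le|y|$. With $W\sim\chi^2_1$, dominated convergence gives
\[
E[\xi^2-\xi\mid y]=E[W^2-W]+h(X)\{\operatorname{Cov}(W^2-W,\log W)+o(1)\}.
\]
The first statement follows from $E[W^2-W]=2$, $\operatorname{Cov}(W^2,\log W)=8$ and $\operatorname{Cov}(W,\log W)=2$.

In the second statement, $\ell(t)\sim\log(n/s)$. Lemma~\ref{lem:mse} with $t^*=t$ and Minkowski's inequality bound the contribution of $S$ by $\{2+o(1)\}s\log(n/s)$. By (\ref{marg}) and (\ref{UV}), the other coordinates contribute at most $C\,EV(g(t))=O(s)$.\qed

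\section{Proofs of Corollary \ref{cor:ILAS} and Proposition \ref{prp:a}}

\subsection*{Fixed $a$ (Corollary \ref{cor:ILAS})}

As $t\to\infty$, we have $f_k(1+e^t)\sim\log_{k-1}t$, where $\log_0t=t$.

For $L=1$, (\ref{hILAS}) gives $h(t)\sim(1+\gamma)/t$. Hence $g/h$ is of order $t^{-\gamma}$, while $\ell(t)\sim(1+\gamma)\log t$. It follows that $\lambda(\omega)\sim(1+1/\gamma)\log(1/\omega)$ and $\Psi_\infty\sim s\lambda(s/n)$. The fully Bayesian entry follows from
\[
s\min\{\lambda(s/n),\log n\}\le\Psi_{\log n}\le\min\{\Psi_\infty,s\log n\}.
\]

For $L\ge2$, we have $h(t)\sim1/t$ and $\ell(t)\sim\log t$. At $t=t_\omega$,
\[
\omega\sim\frac{(\log_{L-1}t)^{-\gamma}}{C_\pi\,\log_1t\cdots\log_{L-1}t},\qquad\Gb(t)\sim\frac{(\log_{L-1}t)^{-\gamma}}{\gamma C_\pi}.
\]
If $L=2$, then $\lambda(\omega)\sim(C_\pi\omega)^{-1/(1+\gamma)}$, and integration gives $\Psi_\infty$. If $L\ge3$, then $\log(1/\omega)\sim\log_2t_\omega$ and $\omega\lambda(\omega)=o(\Gb(t_\omega))$. So (\ref{var}) gives $\Psi_\infty\sim n\Gb(t_{s/n})$, which yields the stated entry. In both cases $\lambda(\omega)\ge c\,\omega^{-1/(1+\gamma)}$ for small $\omega$. Therefore $\Psi_{\log n}=s\log n$ for large $n$ when $s=o(n/\log^{1+\gamma}n)$.\qed

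\subsection*{Vanishing $a$ (Proposition \ref{prp:a})}

For any $\tau>0$ and any $(b,\gamma,L)$, the prior density of $v$ is $v^{a-1}$ times a nonincreasing function. By the covariance inequality, removing that function can only increase the posterior mean of $z=1-\kappa=v/(1+v)$. After its removal, the posterior density of $z$ is proportional to $z^{a-1}(1-z)^{-1/2-a}e^{y^2z/2}$. The exponential factor lies between $1$ and $e^{y^2/2}$, and the beta law with parameters $(a,1/2-a)$ has mean $2a$. Hence $E[z\mid y]\le2ae^{y^2/2}$. This bound is free of the other hyperparameters and is trivial at $\tau=0$, so it survives plugging in or averaging.

If $s$ signals equal $\{2(1-\ep)\log(1/a_n)\}^{1/2}$, the bound shows that each of their estimates tends to zero in probability. This gives the lower bound on $R(s)$. Taking $s\to\infty$ with $s/n\to0$ so slowly that $\log(n/s)=o(\log(1/a_n))$ shows that $\mathcal A=\infty$.\qed

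\section{The limit of many log-terms in Section \ref{sec:disc}}\label{app:L}

Let $\tau=1$ and $b=0$. Put $d_0=u$ and $d_{k+1}=\log(1+d_k)$, so that $f_k(1+u)=1+d_k$. The prior is proportional to $u^{a-1}(1+u)^{-a}P_L(u)$, where
\[
P_L(u)=(1+d_L)^{-\gamma}\prod_{k=1}^L(1+d_k)^{-1}
\]
is decreasing in $u$. For fixed $u=\ep>0$, we have $d_k\downarrow0$ and $1/d_{k+1}-1/d_k\to1/2$. Thus $d_k\sim2/k$ and $P_L(\ep)=L^{-2+o(1)}$. The unnormalized posterior mass of $\{u>\ep\}$ is therefore at most
\[
P_L(\ep)\int_\ep^\infty u^{-3/2}\,du=L^{-2+o(1)}.
\]
On the other hand, $d_k\le u$ gives $P_L(u)\ge(1+1/L)^{-L-\gamma}\ge c$ for $u\le1/L$. This range has unnormalized posterior mass at least $c\phi(y)L^{-a}$, with $c$ independent of $L$. If $a<2$, the posterior of $u$ concentrates at zero, and $E[\theta\mid y]\to0$.\qed

\end{document}
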